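# Degeneracy in Candecomp/Parafac for $p\times p\times 2$ Arrays: The Exceptions, and the Generic Form and Rate of Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stegeman (2006) stated that fitting $p$ Candecomp/Parafac components to a real $p\times p\times2$ array of rank $p+1$ or higher, with an invertible first slice, always leads to degeneracy. For $p\ge3$, nonexistence of a best rank-$p$ approximation has so far been derived only for generic arrays and under an unproved conjecture. We show that an array of this size and rank can have a best rank-$p$ approximation only if its slices share a pair of singular vectors. For every $p\ge3$ such exceptions exist, and they form a set of codimension exactly $2p-2$. Next, we consider $I\times J\times2$ arrays with $\min(I,J)\ge p$ and no best rank-$p$ approximation. For almost all of them, components diverge in groups that become proportional in all three modes. Bounding the component norms by $M$ then costs an amount of fit asymptotic to a constant times $M^{-2/(m-1)}$, where $m$ is the size of the largest group. Finally, every pattern of diverging groups occurs on an open set of $p\times p\times2$ arrays, for each possible positive number of complex eigenvalue pairs.

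Key words: Candecomp, Parafac, three-way arrays, degenerate solutions, matrix pencils.

## Introduction

Candecomp/Parafac (CP; Carroll & Chang, 1970; Harshman, 1970) approximates a three-way array by a sum of rank-1 arrays. For a real $I\times J\times2$ array $\underline X$ with slices $X_1,X_2$, and $p\ge2$ components, it minimizes

$$F(\underline Z)=\|\underline X-\underline Z\|^2,\qquad \underline Z=\sum_{r=1}^p\underline Z^{(r)},\qquad \underline Z^{(r)}=a_r\circ b_r\circ c_r, \tag{1}$$

over real vectors $a_r,b_r,c_r$. The norm is the Frobenius norm. In matrix form $Z_k=AC_kB^T$, where $C_k=\operatorname{diag}(c_{k1},\dots,c_{kp})$. A minimizer is a *best rank-$p$ approximation* of $\underline X$. A sequence of CP solutions along which $F$ tends to its infimum is a *minimizing sequence*.

If the infimum is not attained, the largest component norm tends to infinity along every minimizing sequence (Krijnen, Dijkstra, & Stegeman, 2008). This is the explanation of *degenerate solutions* proposed by Kruskal, Harshman, and Lundy (1989). Ten Berge, Kiers, and De Leeuw (1988) proved that the infimum is not attained for one $2\times2\times2$ array, known as K3.

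Stegeman (2006, Theorem 1) considered $p\times p\times2$ arrays of rank $p+1$ or higher, requiring an invertible first slice of both the data and the approximations. His theorem asserts that (i) the infimum is not attained and (ii) every minimizing sequence becomes degenerate. The argument sets aside certain limit points because they form a set of low dimension. Such a set can, however, contain the limits for an open set of data.

De Silva and Lim (2008) settled the case $p=2$: no $2\times2\times2$ array of rank 3 has a best rank-2 approximation. Stegeman and Friedland (2017) treated two components for larger arrays. For general $p$, Stegeman (2013) describes nonexistence for generic $p\times p\times2$ arrays of rank $p+1$ as a conjecture, and derives it from a further unproved statement, his Conjecture 3.2. That is the strongest earlier result known to us. As to the form of the degeneracy, Stegeman and De Lathauwer (2011) proved that groups of two or three diverging components become proportional for almost all *limit points*, and indicated an extension to larger groups in two-slice arrays. For the reason just given, this does not cover almost all *data*.

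Our first result needs neither genericity nor an invertible slice. Let $D_p$ be the set of all $p\times p\times2$ arrays of rank at most $p$, and let $S_p$ be its closure.

**Theorem 1.**

(i) *Let $\underline X$ be a real $p\times p\times2$ array of rank $p+1$ or higher. If $F$ has a local minimum on $D_p$ at $\underline Y$, then there are orthogonal matrices $U,V$ with*

$$U^TX_kV=\begin{bmatrix}G_k&0\\0&d_k\end{bmatrix},\qquad U^TY_kV=\begin{bmatrix}G_k&0\\0&0\end{bmatrix},\qquad k=1,2. \tag{2}$$

*Here $d=(d_1,d_2)\ne0$, and $\underline G$ is a $(p-1)\times(p-1)\times2$ array of rank $p$ outside $S_{p-1}$. In particular, $\underline X$ has no best rank-$p$ approximation unless $X_kv=d_ku$ and $X_k^Tu=d_kv$, $k=1,2$, for some unit vectors $u,v$.*

(ii) *Conversely, for every such $\underline G$ there is an $\varepsilon>0$ such that, for $0<\|d\|\le\varepsilon$, the array $\underline X$ in (2) has rank $p+1$ and $\underline Y$ is a best rank-$p$ approximation of it.*

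(iii) *For $p\ge3$, the $p\times p\times2$ arrays of rank $p+1$ or higher that have a best rank-$p$ approximation form a set of dimension exactly $2p^2-2p+2$.*

This proves the generic conjecture. It also shows that part (i) of Stegeman's theorem is true as stated, whereas part (ii) has counterexamples for every $p\ge3$.

Our second result describes the degeneracy and measures its speed. Let $p\le\min(I,J)$, and let $S$ be the closure of the set of $I\times J\times2$ arrays of rank at most $p$. A minimizer of $F$ on $S$ is called a *nearest point*. We say that $\underline Y$ has *type* $(m_1,\dots,m_s)$ if

$$Y_1=PQ^T,\qquad Y_2=P\Lambda Q^T, \tag{3}$$

where $P$ and $Q$ have full column rank $p$, and $\Lambda$ is a Jordan matrix whose blocks have sizes $m_1,\dots,m_s$ and *distinct* real eigenvalues $\mu_1,\dots,\mu_s$. Let $\varphi(M)$ be the minimum of (1) subject to $\|\underline Z^{(r)}\|\le M$ for all $r$.

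**Theorem 2.** *Let $2\le p\le\min(I,J)$. For almost every real $I\times J\times2$ array $\underline X$, the nearest point is unique and has a type $(m_1,\dots,m_s)$, and the following hold with $m=\max_i m_i$.*

(i) *Along any minimizing sequence, the ratios $\lambda_r=c_{2r}/c_{1r}$ are eventually defined and distinct. After relabeling, the components form $s$ groups, where group $i$ has $m_i$ members and their $\lambda_r$ tend to $\mu_i$. The sum of each group converges. There are rank-1 arrays $\underline T_i$, depending only on $\underline X$, such that for $r$ in group $i$*

$$\omega_r\underline Z^{(r)}\to\underline T_i,\qquad \omega_r=\prod_{l\text{ in group }i,\ l\ne r}(\lambda_r-\lambda_l). \tag{4}$$

(ii) *A best rank-$p$ approximation exists if and only if $m=1$. If $m\ge2$, there is a constant $K>0$, given in (12), such that*

$$\varphi(M)-\inf F=(K+o(1))\,M^{-2/(m-1)}\qquad(M\to\infty). \tag{5}$$

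By (4), the members of a group of size two or more diverge and become proportional in all three modes. By (5), coming within $\delta$ of the infimum requires a component of order $\delta^{-(m-1)/2}$, and this order suffices.

Stegeman (2006) also asked whether the eigenvalues of $X_2X_1^{-1}$ predict the type of degeneracy. In general they do not.

**Theorem 3.** *Let $1\le q\le p/2$. There is a set $\Omega$ of $p$ distinct numbers, consisting of $q$ nonreal conjugate pairs and $p-2q$ real numbers, with the following property. For every partition $(m_1,\dots,m_s)$ of $p$ with $m_1\ge2$, there is a $p\times p\times2$ array $\underline X$ such that $X_2X_1^{-1}$ has spectrum $\Omega$, and all nearest points of all arrays in a neighborhood of $\underline X$ have type $(m_1,\dots,m_s)$.*

The proofs use the fact that the residual at a nearest point is orthogonal to every line in $S$ through that point, as De Silva and Lim (2008) did for $p=2$. At a point of rank at most $p$ there are enough lines to force (2). At other points the lines give a dimension count, from which the type follows. The rate comes from comparing two effects of separating a multiple eigenvalue: the fit deteriorates and the components shrink. Our local coordinates are in the spirit of Arnold (1971). Lemma 3 and the stability argument for Theorem 3 have precedents in eigenvalue optimization (Burke & Overton, 2001; Burke, Lewis, & Overton, 2001).

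We first collect some tools and construct the exceptional arrays. Then we prove the three theorems in order.

## Matrix Pencils and the Closure of the Rank-$p$ Set

Write $Y(z)=z_1Y_1+z_2Y_2$. An array with square slices is called *singular* if $\det Y(z)$ vanishes identically. The following is due to Stegeman (2010, Proposition 2.2, Lemma 3.1, and Theorem 3.2).

**Lemma 1.**

(i) *A $p\times p\times2$ array lies in $S_p$ if and only if it is singular or $\det Y(z)$ is a product of real linear forms.*

(ii) *The set $S$ consists of the arrays with slices $UY_k'V^T$, where $U$ and $V$ have $p$ orthonormal columns and $\underline Y'\in S_p$. The $Y_k'$ can be taken upper triangular.*

**Lemma 2.** *If $F$ has a local minimum on $S$ at $\underline Y$, and $\underline Y+\tau\underline H\in S$ for all real $\tau$, then $\langle\underline X-\underline Y,\underline H\rangle=0$.*

*Proof.* Differentiate $F(\underline Y+\tau\underline H)$ at $\tau=0$. □

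Lemma 2 always applies to $H_k=LY_k$ and to $H_k=Y_kL$, because row and column operations do not raise the rank.

We also need the link between CP and eigendecompositions (Ten Berge, 1991; Stegeman, 2006). Let $\underline Z$ be $p\times p\times2$ with $Z_1$ invertible, and put $W=Z_2Z_1^{-1}$. A decomposition $Z_k=AC_kB^T$ with $p$ components gives $W=A\operatorname{diag}(\lambda_r)A^{-1}$, where $\lambda_r=c_{2r}/c_{1r}$. Conversely, a real eigendecomposition of $W$ gives such a decomposition. If the $\lambda_r$ are distinct, then $\underline Z^{(r)}$ has slices $\Pi_rZ_1$ and $\lambda_r\Pi_rZ_1$, where

$$\Pi_r=\frac{\operatorname{adj}(\lambda_rI_p-W)}{\prod_{l\ne r}(\lambda_r-\lambda_l)} \tag{6}$$

is the spectral projection of $W$ at $\lambda_r$.

All sets whose dimension we count are semialgebraic. We use three standard facts about such sets (Bochnak, Coste, & Roy, 1998). A dense one has a complement of lower dimension, and hence of measure zero. Semialgebraic maps do not raise dimension. The dimension of the domain minus that of the image lies between the smallest and the largest dimension of a fiber.

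## The K3 Array with a Border

Append one row and one column to the K3 array, as follows:

$$X_1=\begin{bmatrix}1&0&0\\0&-1&0\\0&0&1/6\end{bmatrix},\qquad X_2=\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix}. \tag{7}$$

Three components can reproduce K3 exactly and ignore the entry $1/6$. We will see that this is optimal. The argument works for every $\underline G$ in Theorem 1.

*Proof of Theorem 1(ii).* We may take $U=V=I_p$. By Lemma 1, $\underline X\notin S_p$. Since $\underline Y$ has rank $p$ and $\underline X-\underline Y$ has rank 1, the rank of $\underline X$ is $p+1$.

For a real two-slice array $\underline H$ of any size and a complex number $w$, put

$$H[w]=\tfrac12(H_1+\mathrm iH_2)+\tfrac w2(H_1-\mathrm iH_2).$$

The unit circle corresponds to the real directions $(z_1:z_2)$, and the open unit disc contains one point of each nonreal conjugate pair. So a square array lies outside the closure in Lemma 1(i) exactly when $\det H[w]$ is a nonzero polynomial with a root in the open unit disc.

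Choose $\rho<1$ such that $\det G[w]$ has a root inside the circle $|w|=\rho$ and none on it. Let $\nu>0$ be the minimum over this circle of the smallest singular value of $G[w]$. Put $\alpha=(1+\rho)/2$, $\beta=(1-\rho)/2$, and $\varepsilon=\beta\nu/\alpha$. On the circle,

$$\beta\|\underline H\|\le\|H[w]\|\le\alpha\|\underline H\|.$$

Suppose $\underline Z\in S_p$ and $\|\underline X-\underline Z\|\le\|d\|\le\varepsilon$. Partition

$$Z_k=\begin{bmatrix}G_k+\Delta_k&f_k\\g_k^T&h_k\end{bmatrix},$$

and let the norms of $\Delta,f,g,h$ refer to both slices together. Then $\|\Delta\|\le\varepsilon$. For $0\le\tau\le1$, the smallest singular value of $G[w]+\tau\Delta[w]$ on the circle is at least $\nu-\alpha\varepsilon=\alpha\nu$. By the argument principle, $\det(G[w]+\Delta[w])$ has a root inside the circle. On the circle,

$$\det Z[w]=\det(G[w]+\Delta[w])\,\bigl\{h[w]-g[w]^T(G[w]+\Delta[w])^{-1}f[w]\bigr\}.$$

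The first term in braces has modulus at least $\beta\|h\|$, and the second at most $\alpha\|f\|\|g\|/\nu$. If $\varepsilon\|h\|>\|f\|\|g\|$, Rouché's theorem shows that $\det Z[w]$ is nonzero and has a root inside the circle. This contradicts $\underline Z\in S_p$. Hence $\varepsilon\|h\|\le\|f\|\|g\|$, and

$$F(\underline Z)\ge\|f\|^2+\|g\|^2+\|d-h\|^2\ge2\varepsilon\|h\|+\|d\|^2-2\|d\|\|h\|\ge\|d\|^2=F(\underline Y).\qquad\square$$

The K3 array has rank 3, and its matrix $G[w]$ has singular values $1$ and $|w|$. Taking $\rho=1/2$ gives $\varepsilon=1/6$. Thus (7) has rank 4 and a best rank-3 approximation, with objective value $1/36$.

More generally, let $G_1$ be invertible and $d_1\ne0$, so that $X_1$ is invertible. Arbitrarily small perturbations of a decomposition of $\underline Y$ make $A$, $B$, and $C_1$ nonsingular. We obtain a minimizing sequence with invertible first slices and convergent components. This contradicts Theorem 1(ii) of Stegeman (2006).

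## Best Approximations of $p\times p\times2$ Arrays of Rank $p+1$ or Higher

We now show that all exceptions have the form (2).

*Proof of Theorem 1(i).* Since $D_p$ is dense in $S_p$, the point $\underline Y$ is also a local minimizer on $S_p$. Write $Y_k=AC_kB^T$ and $\underline E=\underline X-\underline Y\ne0$.

Suppose $A$ is nonsingular. Take $\underline H=a_r\circ b\circ c$ with arbitrary $b$ and $c$. For $l\ne r$, row $l$ of $A^{-1}(Y(z)+\tau H(z))$ is $(c_l^Tz)b_l^T$. The determinant is therefore $\prod_{l\ne r}c_l^Tz$ times a real linear form, possibly zero. By Lemma 1, the line $\underline Y+\tau\underline H$ lies in $S_p$. These arrays $\underline H$ span the whole space, so Lemma 2 gives the contradiction $\underline E=0$.

Hence $A$ is singular, and by symmetry so is $B$. Choose unit vectors with $u^TA=0$ and $B^Tv=0$. The arrays with $u^TH_1=u^TH_2=0$ form a linear space of singular arrays that contains $\underline Y$. Lemma 2 gives $E_k=uu^TE_k$. Likewise $E_k=E_kvv^T$, so $E_k=d_kuv^T$. Taking $u$ and $v$ as the last columns of $U$ and $V$ yields (2).

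If $\underline G$ were in $S_{p-1}$, the line $\underline Y+\tau\underline E$ would lie in $S_p$, again forcing $\underline E=0$. So $\underline G\notin S_{p-1}$, and $p\le\operatorname{rank}\underline G=\operatorname{rank}\underline Y\le p$. □

A minimizer among the rank-$p$ arrays with invertible first slice would be a local minimizer on $D_p$. As $Y_1$ in (2) is singular, there is none. This proves Theorem 1(i) of Stegeman (2006).

*Proof of Theorem 1(iii).* The directions of $u$ and $v$, the array $\underline G$, and the vector $d$ account for

$$2(p-1)+2(p-1)^2+2=2p^2-2p+2$$

parameters. This is the upper bound.

For $p\ge3$, consider the nonempty open set of $\underline G$ for which $G_2G_1^{-1}$ has distinct eigenvalues, not all real. These arrays lie outside $S_{p-1}$. They have rank $p$, because changing one column of a companion matrix can make its eigenvalues real and distinct. The number $\varepsilon$ above can be chosen locally independent of $\underline G$. Part (ii) therefore applies on an open set of parameters, on which we may also require $\det X(z)$ to have simple roots. There, $u$ and $v$ are null vectors of $X(z)$ at one of its $p$ roots, so $\underline X$ determines them up to finitely many choices. The upper bound is thus attained. □

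## Form and Rate of the Degeneracy

### Coordinates Near a Limit Point

First let $I=J=p$. Let $\underline Y$ have the form (3), where for the moment $\Lambda$ has $b$ Jordan blocks whose real eigenvalues may coincide. Let $N_i$ be the $p\times p$ matrix containing the nilpotent part of block $i$ and zeros elsewhere. For an array $\underline H$ with slices $P\tilde H_kQ^T$, define

$$\ell_{ij}(\underline H)=j\operatorname{tr}\{N_i^{j-1}(\tilde H_2-\Lambda\tilde H_1)\},\qquad 2\le j\le m_i.$$

These $p-b$ linear forms are independent.

**Lemma 3.** *If this $\underline Y$ is a nearest point of $\underline X$, then $\langle\underline X-\underline Y,\cdot\rangle$ is a linear combination of the $\ell_{ij}$.*

*Proof.* Write the form as $\operatorname{tr}(R_1\tilde H_1+R_2\tilde H_2)$. Lemma 2, applied to row and column operations, gives $R_1=-\Lambda R_2=-R_2\Lambda$. The spectrum of $\Lambda$ stays real if we change one entry on the diagonal, or one entry outside the diagonal blocks. So $R_2$ is block diagonal with zero diagonal. As it commutes with $\Lambda$, its $i$th block is a polynomial in $N_i$ without constant term. □

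Now suppose that $\underline Y$ has a type. For $\underline Z$ near $\underline Y$, the matrix $W=Z_2Z_1^{-1}$ has a group of $m_i$ eigenvalues near $\mu_i$, with real mean $\bar\lambda_i$. Put

$$t_{ij}(\underline Z)=\sum_{r\text{ in group }i}(\lambda_r-\bar\lambda_i)^j,\qquad 2\le j\le m_i.$$

If we center at $\mu_i$ instead, this sum is $\operatorname{tr}\psi(W)$, where $\psi(\lambda)=(\lambda-\mu_i)^j$ near $\mu_i$ and $\psi=0$ near the other eigenvalues. It is analytic, with differential $\operatorname{tr}(\psi'(W)\,dW)$. Centering at $\bar\lambda_i$ adds only analytic terms of second order. Hence $dt_{ij}=\ell_{ij}$ at $\underline Y$, and we can complete $t=(t_{ij})$ to smooth coordinates $(t,y)$ with origin $\underline Y$.

By Lemma 1 and Newton's identities, $(t,y)$ lies in $S_p$ exactly when, for each $i$, the $t_{ij}$ are the power sums of $m_i$ real numbers with sum zero. This condition does not involve $y$. For $m_i\ge2$ write $\sigma_i=t_{i2}$, and let $\sigma=\sum_i\sigma_i$. On $S_p$,

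$$\sigma_i\ge0,\qquad |t_{ij}|\le\sigma_i^{j/2}. \tag{8}$$

For general $I$ and $J$, an array $\underline Z\in S$ near $\underline Y$ has $Z_1$ of rank $p$. By Lemma 1(ii), $Z_k=UZ_k'V^T$, where we choose the orthonormal bases $U$ and $V$ to depend smoothly on the column and row spaces of $Z_1$. We take $t$ from $\underline Z'$ and add local coordinates for these two spaces to $y$. This parametrizes a smooth submanifold that contains $S$ near $\underline Y$. The decompositions of $\underline Z$ and $\underline Z'$ with $p$ components correspond, with equal component norms and equal $\lambda_r$.

In these coordinates, define $\gamma_i=\partial F/\partial t_{i2}$ at $\underline Y$, for $m_i\ge2$. The next lemma is proved at the end of this section.

**Lemma 4.** *Almost every $\underline X$ has a nearest point $\underline Y$ such that*

(a) *$F(\underline Z)-F(\underline Y)\ge c\|\underline Z-\underline Y\|^2$ for some $c>0$ and all $\underline Z\in S$;*

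(b) *$\underline Y$ has a type, and $\gamma_i\ne0$ whenever $m_i\ge2$.*

### Proof of Theorem 2

Let $\underline X$ and $\underline Y$ be as in Lemma 4. By (a), $\underline Y$ is the only nearest point, and every minimizing sequence converges to it. A best rank-$p$ approximation therefore exists exactly when $\underline Y$ has rank $p$, that is, when $m=1$.

For (i), pass to the $p\times p\times2$ arrays $\underline Z'$ and drop the primes. The matrix $W_0=Y_2Y_1^{-1}$ has one Jordan block per eigenvalue. This is an open property, since it means that there is a cyclic vector. Hence the diagonalizable matrices $W$ of the sequence eventually have distinct eigenvalues. For $r$ in group $i$, (6) gives

$$\omega_r\Pi_r\to L_i=\frac{\operatorname{adj}(\mu_iI_p-W_0)}{\prod_{j\ne i}(\mu_i-\mu_j)^{m_j}}.$$

The matrix $L_i$ has rank 1, because $\mu_iI_p-W_0$ has rank $p-1$. This proves (4), where $\underline T_i$ has slices $L_iY_1$ and $\mu_iL_iY_1$. The sum of group $i$ has slices $\Pi Z_1$ and $\Pi Z_2$, where $\Pi$ is the spectral projection for the whole group. As $\Pi$ is a contour integral of the resolvent around $\mu_i$, it converges.

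For (5), let $\theta$ be the gradient of $F$ with respect to $t$ at the origin. Then

$$F(t,y)=F(0,y)+\theta^Tt+O(\|t\|^2+\|t\|\|y\|).$$

The point $(0,y)$ lies in $S$, so (a) gives $F(0,y)-F(\underline Y)\ge c'\|y\|^2$ with $c'>0$. This absorbs the mixed term at a cost of $O(\|t\|^2)$. By (8), for points of $S$ near $\underline Y$,

$$F(t,y)-F(\underline Y)\ge\sum_i\gamma_i\sigma_i-O(\sigma^{3/2}), \tag{9}$$

$$F(t,0)-F(\underline Y)=\sum_i\gamma_i\sigma_i+O(\sigma^{3/2}). \tag{10}$$

Separating only the eigenvalues of group $i$ in (10) shows that $\gamma_i\ge0$. By (b), $\gamma_i>0$.

For $n\ge2$, let

$$\kappa_n=\min\Bigl\{\sum_{r=1}^nx_r^2:\ x\in\mathbb R^n,\ \prod_{l\ne r}|x_r-x_l|\ge1\text{ for all }r\Bigr\}.$$

The minimum is attained and positive, and any minimizer has mean zero. Solutions attaining $\varphi(M)$ form a minimizing sequence as $M\to\infty$. By (4), they satisfy $|\omega_r|\ge(1-o(1))\|\underline T_i\|/M$ throughout group $i$. By homogeneity,

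$$\sigma_i\ge(1-o(1))\,\kappa_{m_i}\bigl(\|\underline T_i\|/M\bigr)^{2/(m_i-1)}. \tag{11}$$

The right side of (9) is $(1-o(1))\sum_i\gamma_i\sigma_i$. So (11) gives the lower bound in (5), with

$$K=\kappa_m\sum_{i:\,m_i=m}\gamma_i\|\underline T_i\|^{2/(m-1)}. \tag{12}$$

For the upper bound, fix $\xi>1$ and take $y=0$. In each group with $m_i\ge2$, let the centered eigenvalues be a minimizer for $\kappa_{m_i}$ multiplied by $(\xi\|\underline T_i\|/M)^{1/(m_i-1)}$. For large $M$ the eigenvalues are real and distinct, so this array has rank $p$. By (4), all its components have norm at most $M$. By (10), its excess objective value is $(\xi^{2/(m-1)}K+o(1))M^{-2/(m-1)}$. Letting $\xi\downarrow1$ completes the proof. □

### Proof of Lemma 4

Let $\underline X'$ be any array, with a nearest point $\underline Y$. For $0<\tau<1$ and $\underline X=\underline Y+\tau(\underline X'-\underline Y)$,

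$$F(\underline Z)-F(\underline Y)=(1-\tau)\|\underline Z-\underline Y\|^2+\tau\bigl(\|\underline X'-\underline Z\|^2-\|\underline X'-\underline Y\|^2\bigr).$$

The last term is nonnegative on $S$. So (a) holds on a dense semialgebraic set, and hence almost everywhere.

Call a pair $(\underline X,\underline Y)$ *bad* if $\underline Y$ is a nearest point of $\underline X$ and (b) fails. It suffices to show that the bad pairs have dimension less than $2IJ$. Put $\underline E=\underline X-\underline Y$.

*Case 1: $I=J=p$ and $\underline Y$ is not singular.* Suppose first that $Y_1$ is invertible. Fix the sizes of the $b$ Jordan blocks and the pattern of equalities among their eigenvalues, with $s$ distinct values. There are finitely many such choices.

The representation (3) has $2p^2+s$ parameters. It is unchanged under $(P,Q^T)\mapsto(PL,L^{-1}Q^T)$ for nonsingular $L$ commuting with $\Lambda$, and such $L$ have at least $p$ parameters. Hence these $\underline Y$ have dimension at most $2p^2+s-p$. By Lemma 3, $\underline E$ adds at most $p-b$, for a total of at most $2p^2+s-b$. If $s<b$, this is less than $2p^2$. If $s=b$, then $\underline Y$ has a type. The equation $\gamma_i=0$ says that the coefficient of $\ell_{i2}$ vanishes, which removes one dimension.

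If $Y_1$ is singular, then one of $p+1$ fixed rotations of the two slices makes the first slice invertible. Rotations preserve distances and $S_p$. After the rotation, one eigenvalue has a prescribed value, so the same count gives at most $2p^2-1$.

*Case 2: $I=J=p$ and $\underline Y$ is singular.* We use the Kronecker form (Gantmacher, 1959, chap. XII). After real nonsingular row and column operations, $Y(z)$ is a direct sum of a possibly empty pencil with nonzero determinant, at least one block of the form $L_\epsilon$, and equally many of the form $L_\eta^T$. Here $L_\epsilon$ is $\epsilon\times(\epsilon+1)$ with $\epsilon\ge0$. Counting from zero, its row $j$ has $z_1$ in column $j$ and $z_2$ in column $j+1$.

Both slices map some subspace of dimension $\epsilon+1$ into one of dimension $\epsilon$. So, as is known from Waterhouse (1984), the singular arrays have dimension at most

$$2p^2-2(\epsilon+1)(p-\epsilon)+(\epsilon+1)(p-\epsilon-1)+\epsilon(p-\epsilon)=2p^2-p-1.$$

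It remains to show that $\underline E$ lies in a linear space of dimension at most $p$, determined by $\underline Y$.

Express $e=\langle\underline E,\cdot\rangle$ in the Kronecker coordinates. If there are two or more blocks of each kind, changing any one entry leaves the pencil singular, and $e=0$. Otherwise, consider the submatrix formed by the rows of $L_\eta^T$ and the columns of $L_\epsilon$. Changing one entry outside it leaves those rows or those columns dependent. By Lemma 2, $e$ involves only this submatrix:

$$e(\underline H)=\sum_{i=0}^{\eta}\sum_{j=0}^{\epsilon}(\alpha_{ij}h_{ij1}+\beta_{ij}h_{ij2}).$$

Adding a multiple of row $j$ of $L_\epsilon$ to row $i$ of $L_\eta^T$ gives $\alpha_{ij}=-\beta_{i,j+1}$ for $j<\epsilon$. The corresponding column operation gives $\alpha_{ij}=-\beta_{i+1,j}$ for $i<\eta$. Thus $\beta_{ij}$ depends only on $i+j$, and the $\beta_{ij}$ determine every $\alpha_{ij}$ except $\alpha_{\eta\epsilon}$. This leaves $\epsilon+\eta+2$ parameters.

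That number is at most $p$ unless $p=\epsilon+\eta+1$. In the latter case, inserting $\tau z_1$ in position $(\eta,\epsilon)$ of the submatrix gives determinant $\pm\tau z_1^p$. Lemmas 1 and 2 yield $\alpha_{\eta\epsilon}=0$, and again at most $p$ parameters remain.

*Case 3: general $I$ and $J$.* If $\underline Y=0$, then Lemma 2 gives $\underline X=0$. Otherwise, let the columns of both slices span a space of dimension $p_1$, and the rows a space of dimension $p_2$. By symmetry assume $1\le p_1\le p_2\le p$. In orthonormal bases adapted to these spaces, $\underline Y$ vanishes outside a leading $p_1\times p_2\times2$ block $\underline Y'$. Partition $\underline E$ accordingly into $\underline E^{11},\underline E^{12},\underline E^{21},\underline E^{22}$.

The two spaces have $p_1(I-p_1)+p_2(J-p_2)$ parameters. By Lemma 2, each row of $[E_1^{21}\ E_2^{21}]$ is orthogonal to the $p_1$ independent rows of $[Y_1'\ Y_2']$. It therefore lies in a space of dimension $2p_2-p_1$. The analogous statement holds for the columns of $\underline E^{12}$. These linear conditions exactly offset the parameters of the two spaces. So if $(\underline Y',\underline E^{11})$ ranges over a set of dimension $n$, the pairs $(\underline X,\underline Y)$ have dimension at most

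$$2IJ-2p_1p_2+n. \tag{13}$$

If $p_1=p_2=p$, then $(\underline Y'+\underline E^{11},\underline Y')$ is a bad pair of $p\times p\times2$ arrays. Cases 1 and 2 give $n<2p^2$, as required.

If $p_1<p$, every array supported on the leading block lies in $S$ by Lemma 1. So $\underline E^{11}=0$ and $n\le2p_1p_2$. We need one further condition. If $p_2<p$, adding one arbitrary row below the leading block also gives an array in $S$, so $\underline E^{21}=0$. If $p_2=p$, apply Case 2 to the subarray on the first $p$ columns and any $p$ rows that include the first $p_1$. It confines each row of $[E_1^{21}\ E_2^{21}]$ to a space of dimension at most $p$. In both situations these rows have fewer than $2p_2-p_1$ free parameters. There is at least one such row, so the bound (13) drops by at least one. □

## A Numerical Example for $p=3$

Stegeman (2006, Equations 6 and 25–27) reports two CP solutions for one $3\times3\times2$ array, obtained with different stopping criteria. Both show a single group of three components. The columns of $A$ and $B$ have unit length, so (4) predicts that $|\omega_rc_{1r}|$ is nearly the same for all components in both solutions. Table 1 computes these products from the published values.

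TABLE 1.
The products in (4) for the two solutions of Stegeman (2006).

| Solution | $\lambda_r$ | $\lvert c_{1r}\rvert$ | $\lvert\omega_rc_{1r}\rvert$ |
|---|---|---|---|
| First | 3.3092 | 653.4 | 23.46 |
| First | 3.4416 | 1277.9 | 23.48 |
| First | 3.5804 | 625.3 | 23.54 |
| Second | 3.3595 | 1742.3 | 23.46 |
| Second | 3.4409 | 3431.0 | 23.46 |
| Second | 3.5249 | 1689.7 | 23.48 |

## Types of Degeneracy for Random $p\times p\times2$ Arrays

Several types never appeared in the simulations of Stegeman (2006, Table 2). For $p=4$, for instance, one complex pair never produced type $(2,2)$, and two pairs never produced type $(2,1,1)$. By Theorem 3, all such combinations have positive probability under any distribution with an everywhere positive density.

To prove the theorem, we construct a ray that leaves $S_p$ in a rank-1 direction from a point of the desired type. We then change bases so that this direction is much cheaper than all others.

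*Proof of Theorem 3. Step 1: the ray.* There is a monic polynomial $f$ of degree $p$ with simple roots, exactly $q$ nonreal pairs, and

$$f(0)>0,\qquad f'(0)=0,\qquad f''(0)>0.$$

Indeed, take a monic $f_1$ of degree $p-2$ with simple roots, $q-1$ nonreal pairs, and all real roots negative. For small $\xi>0$, the polynomial $(x^2+\xi)f_1(x)$ has a positive nondegenerate local minimum near zero. Translate this minimum to zero. We use the same $f$ for all partitions.

Given a partition, put $n=m_1$ and $g(x)=x^ng_1(x)$, where $g_1(x)=\prod_{i\ge2}(x-\mu_i)^{m_i}$ with distinct negative $\mu_i$. If $n=2$, scale the $\mu_i$ so that $g''(0)=f''(0)$; for $p=2$ this holds already. For every $\tau>0$, the polynomial $h=g+\tau(f-g)$ then has $h(0)>0$, $h'(0)=0$, and $h''(0)>0$. Its roots $x_r$ satisfy

$$\sum_rx_r^{-2}=\frac{h'(0)^2-h(0)h''(0)}{h(0)^2}<0,$$

so they are not all real.

Let $Y_1=I_p$, and let $Y_2$ be the companion matrix of $g$, with the coefficients in its last column. Then $\underline Y$ has the desired type. The companion matrix of $f$ is $Y_2+ab^T$, where $b$ is the last unit vector. With $c=(0,1)^T$ and $\underline H=a\circ b\circ c$,

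$$\underline Y+\tau\underline H\notin S_p\qquad\text{for all }\tau>0. \tag{14}$$

*Step 2: the residual.* Use the coordinates $t_{ij}$ at $\underline Y$. The monic factor of $h$ belonging to the roots near zero is $x^n+O(\tau)$, with constant term $\tau f(0)/g_1(0)+O(\tau^2)$. Centering its roots changes this term by $O(\tau^2)$. Newton's identities give $dt_{1n}(\underline H)=-nf(0)/g_1(0)<0$.

Hence there are positive constants $k_1,k_2$ such that

$$\Phi=k_1\sum_{m_i\ge2}t_{i2}+k_2t_{1n}$$

satisfies $d\Phi(\underline H)=-1$ at $\underline Y$. Define $\underline E$ by $\langle\underline E,\cdot\rangle=-d\Phi$. By (8), $\Phi\ge0$ on $S_p$ near $\underline Y$. Taylor's theorem gives a constant $C_0$ such that

$$\langle\underline E,\underline\Delta\rangle\le C_0\|\underline\Delta\|^2\qquad\text{whenever }\underline Y+\underline\Delta\in S_p. \tag{15}$$

This holds first for small $\underline\Delta$, and then for all $\underline\Delta$ after enlarging $C_0$.

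*Step 3: the norm.* Let $\Gamma(a',\eta)$ be the operator that multiplies the three modes of an array by $a'a'^T+\eta I_p$, $bb^T+\eta I_p$, and $cc^T+\eta I_2$. Put $\underline X=\underline Y+\Gamma(a',\eta)\underline E$. At $\eta=0$, its slices are $I_p$ and $Y_2+\ell(a')a'b^T$, where $\ell(a')=\langle\underline E,a'\circ b\circ c\rangle$ and $\ell(a)=1$.

The map $a'\mapsto\ell(a')a'$ has Jacobian determinant 2 at $a$. By the implicit function theorem, there is $a(\eta)\to a$ for which $X_2X_1^{-1}$ has characteristic polynomial exactly $f$. Write $\Gamma_\eta=\Gamma(a(\eta),\eta)$. This operator is positive definite for $\eta>0$, and it tends to $\Gamma_0=\underline H\langle\underline H,\cdot\rangle$.

We claim that, for small $\eta>0$, the only point of $S_p$ nearest to $\underline X$ in the norm $\|\Gamma_\eta^{-1/2}\cdot\|$ is $\underline Y$. Otherwise, along a sequence $\eta\downarrow0$, there are points $\underline Y+\underline\Delta\in S_p$ with $\underline\Delta\ne0$ and

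$$\|\Gamma_\eta^{-1/2}\underline\Delta\|^2\le2\langle\underline E,\underline\Delta\rangle\le2C_0\|\underline\Delta\|^2. \tag{16}$$

Thus $\underline\Delta/\|\underline\Delta\|$ is the image of a bounded sequence under $\Gamma_\eta^{1/2}$. Its limit points are therefore multiples of $\underline H$. Since $\langle\underline E,\underline\Delta\rangle>0$ and $\langle\underline E,\underline H\rangle=1$, it converges to $\underline H/\|\underline H\|$. The second inequality in (16) now bounds $\|\underline\Delta\|$ away from zero. The first bounds it above, because $\Gamma_\eta$ is bounded. So a subsequence of $\underline\Delta$ tends to $\tau\underline H$ with $\tau>0$. As $S_p$ is closed, this contradicts (14).

Fix one $\eta$ that is small enough for all partitions, and apply $\Gamma_\eta^{-1/2}$ to all arrays. This turns the new norm into the Frobenius norm. It preserves $S_p$ and types, and multiplies all eigenvalues by $\sqrt{\eta/(1+\eta)}$. Let $\Omega$ consist of the roots of $f$ times this factor. The transformed $\underline X$ has spectrum $\Omega$ and a unique nearest point, of the desired type. The differential of the objective function there corresponds to $2\,d\Phi$, so all $\gamma_i$ are positive.

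*Step 4: stability.* Let $\underline X'$ tend to the transformed $\underline X$, and let $F'$ be its objective function. By compactness and uniqueness, every nearest point $(t,y)$ of $\underline X'$ tends to that of $\underline X$. For a fixed group $i$ with $m_i\ge2$, replacing $t_{ij}$ by $\tau^jt_{ij}$ keeps the point in $S_p$ for $\tau$ near 1. Differentiating at $\tau=1$ and using (8) gives

$$0=\sum_{j=2}^{m_i}j\,t_{ij}\frac{\partial F'}{\partial t_{ij}}=\sigma_i\,(2\gamma_i+o(1)).$$

Hence all $\sigma_i$ vanish when $\underline X'$ is close enough, and each group is a single eigenvalue. Having one Jordan block per eigenvalue is an open property, so the type is unchanged. □

## Discussion

A $p\times p\times2$ array of rank $p+1$ or higher escapes degeneracy only if it splits orthogonally as in (2). All $p$ components are then spent on the larger block. For almost all two-slice arrays with $p\le\min(I,J)$, the Jordan block sizes of the nearest point determine both the diverging groups and the exponent in (5). The exponent falls from 2 for a pair of diverging components to $1/2$ for a group of five. This is consistent with the very slow convergence that Stegeman (2006) observed for $p=4$ and $p=5$.

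Conjecture 3.2 of Stegeman (2013) also follows. It concerns the sum of squares of the strictly lower triangular parts of $U^TX_kV$, minimized over orthogonal $U,V$, for a generic $p\times p\times2$ array of rank $p+1$. It states that, at an optimum, the second derivative along each rotation of two rows or two columns is positive. Along such a rotation the criterion has the form $a+b\cos2\psi+c\sin2\psi$, so a zero second derivative at a minimum would make it constant. By Lemma 1(ii) and Theorem 2, every rotated pair would then triangularize the same nonsingular matrix $Y_1$. Every one of these rotations would be triangular, which is impossible.

Several questions remain open.

- The bound $\varepsilon$ in Theorem 1(ii) is explicit, but we have not determined the full set of admissible $d$ for a given $\underline G$.
- Theorem 2 leaves out a set of data of measure zero, on which other rates may occur.
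- Theorem 3 provides, for each $q$, one spectrum that is compatible with all types of degeneracy. We do not know whether every simple spectrum with a nonreal pair has this property.
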